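\documentclass[lettersize,journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Delay-Line Proof of the Large-Width Kernel Limit in Reservoir Computing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A wide leaky linear reservoir with Gaussian weights and coordinate-wise
nonlinear features has a nearly deterministic Gram matrix. Malacarne,
Ceni, and Gallicchio proved this using free probability and Gaussian
concentration, and it also follows from the master theorem of Tensor
Programs. We give a short proof whose tools are Gram--Schmidt
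orthonormalization, the Gaussian Laplace transform, and Chebyshev's
inequality. The input and recurrent matrices are built from one sequence
of independent Gaussian vectors. At fixed context length, the reservoir
is then exactly a perturbed delay line of fixed dimension, followed by a
Gaussian projection. The perturbation is the Cholesky factor of a sample
covariance matrix and tends to the identity, so the kernel limit reduces
to the law of large numbers. The proof covers all leakage rates, gains,
and input dimensions, and gives an error of order $n^{-1/2}$ in
probability at width $n$. With one standard Gaussian norm inequality,
the same representation also yields the complete-history limit, without
strong convergence or resolvent estimates.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In reservoir computing (RC), an input sequence drives a random recurrent
network and only the readout is fitted~\cite{jaeger2001}. A ridge
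readout sees the network through the Gram matrix of its features. If
this matrix has a computable large-width limit, operating points can be
compared without simulating a reservoir.

Malacarne, Ceni, and Gallicchio~\cite{mcg2026} base a hyperparameter
selector on this observation. Their main theorem identifies the limit
for a leaky linear recurrence with Gaussian weights and a coordinate-wise
feature map. The obstacle to a direct proof is weight sharing. Since one
matrix acts at every time step, the reservoir units are dependent, and
the kernel is not an average of independent terms.

We remove this dependence by changing the way the weights are sampled.
We draw independent Gaussian vectors $v_1,v_2,\ldots$ and use the first
$d$ as input weights, where $d$ is the input dimension. We then define
the recurrent matrix so that it sends the $k$th Gram--Schmidt vector of
the sequence to $v_{k+d}$. The resulting weights have exactly the
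required law. At large width, Gram--Schmidt does little more than rescale
the first few vectors, so the recurrence simply moves each of them $d$
places along the sequence.

The paper contains two arguments:
\begin{enumerate}[leftmargin=*,itemsep=0pt]
\item
We prove Theorem~1 of~\cite{mcg2026} under its original hypotheses, with
the additional rate $O_{\Prob}(n^{-1/2})$. The proof is self-contained.
It involves no trace moments and no estimate on the norm or spectrum of
the recurrent matrix.
\item
We use the same representation to bound the powers of the recurrent
matrix. This gives a short proof of the complete-history theorem
of~\cite[App.~B]{mcg2026}.
\end{enumerate}

Appendix~\ref{app:fixed} contains the entire proof of the main theorem.
Appendix~\ref{app:history} is needed only for the extension.

\section{Background and Problem Formulation}
\label{sec:background}

Deterministic kernels for wide reservoirs go back to Hermans and
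Schrauwen~\cite{hermans2012}; see also Dong et al.~\cite{dong2020}. For
the model considered here, one route to a proof is through moments.
In~\cite{mcg2026}, mixed traces of the recurrent matrix are computed from
its circular limit in free probability. The Gaussian Poincar\'e
inequality is then applied to the traces, to the diagonal entries, and to
the kernel. These steps also use moment bounds for the operator norm and
H\"older continuity of the matrix square root.

A second route is Gaussian conditioning, developed by
Bolthausen~\cite{bolthausen2014} and by Bayati and
Montanari~\cite{bayati2011}. The master theorem of
Yang~\cite[Thm.~5.4]{yang2019}, proved in this way, covers general
recurrent networks. It contains the fixed-context limit as a special
case, with almost sure convergence. Its proof is an induction over matrix
products that has to control possibly degenerate covariances.

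The work closest to ours reveals a Gaussian matrix along adaptively
chosen orthonormal directions. Lu~\cite{lu2021} uses this principle of
deferred decisions for exact simulation. Reeves~\cite{reeves2025} uses
Gram--Schmidt vectors and a Cholesky factor to couple first-order
iterations to conditionally Gaussian processes. Chen, Greenbaum, and
Trogdon~\cite{chen2023}, in the spirit of Trotter~\cite{trotter1984},
reduce a complex Ginibre matrix to Hessenberg form and observe that its
leading corner tends to a shift. The deferred-decision principle and the
appearance of a shift are therefore known. Our contribution is an
arrangement of these ideas in which the kernel theorem takes only a few
lines. The limiting architecture, a delay line with a random nonlinear
readout, appears in the approximation theory of Gonon, Grigoryeva, and
Ortega~\cite{gonon2023}.

We use the model of~\cite{mcg2026}, writing $d$ for its $d_{\rm in}$. Fix
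$\alpha\in(0,1]$ and $\sigma_r,\sigma_{\rm in}\geq0$. Let
$G_r\in\R^{n\times n}$ and $G_{\rm in}\in\R^{n\times d}$ be independent
matrices with i.i.d.\ $\mathcal N(0,1)$ entries, and put
\[
W_r=\frac{\sigma_r}{\sqrt n}G_r,
\qquad
W_{\rm in}=\frac{\sigma_{\rm in}}{\sqrt d}G_{\rm in}.
\]
The state obeys
\[
x_{t+1}=Ax_t+\alpha W_{\rm in}u_t,
\qquad
A=(1-\alpha)I_n+\alpha W_r.
\]
The inputs $u_r\in\R^d$, $r\in\mathbb Z$, are deterministic and bounded;
a sequence with a starting time is extended by zeros. The features are
$\psi(x_t)$, where $\psi$ acts on each coordinate and belongs to
$C_b^1(\R)$, the class of bounded $C^1$ functions with bounded
derivative. Unmarked norms are Euclidean or operator norms.

\section{Delay-Line Representation of the Reservoir Kernel}
\label{sec:method}

Section~\ref{sec:notation} defines the two kernels to be compared.
Section~\ref{sec:construction} gives the representation and the main
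theorem, and Section~\ref{sec:history} treats an infinite context. The
parameters $(\sigma_r,\sigma_{\rm in},\alpha)$ and the map $\psi$ are
fixed and omitted from the notation.

\subsection{Empirical and limiting kernels}
\label{sec:notation}

At context length $L$, the state and the empirical kernel are
\begin{align}
x_t^{(L)}&=\alpha\sum_{k=0}^{L}A^kW_{\rm in}u_{t-1-k},
\label{eq:state}\\
K_n^{(L)}(t,s)&=\frac1n\,\psi(x_t^{(L)})^\top\psi(x_s^{(L)}).
\label{eq:empirical}
\end{align}
The limit is described by
\begin{align}
\tau_{k,\ell}&=\sum_{j=0}^{\min(k,\ell)}\binom kj\binom\ell j
(1-\alpha)^{k+\ell-2j}(\alpha\sigma_r)^{2j},
\label{eq:tau}\\
Q^{(L)}(t,s)&=\frac{\alpha^2\sigma_{\rm in}^2}{d}
\sum_{k,\ell=0}^{L}\tau_{k,\ell}\,u_{t-1-k}^\top u_{s-1-\ell},
\label{eq:Q}\\
K^{(L)}(t,s)&=\E[\psi(g_t)\psi(g_s)].
\label{eq:limit}
\end{align}
Here $(g_t,g_s)$ is centered Gaussian with $\E[g_ag_b]=Q^{(L)}(a,b)$ for
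$a,b\in\{t,s\}$. This covariance may be singular.

\subsection{Finite-context construction}
\label{sec:construction}

Let $v_1,\ldots,v_{n+d}$ be independent $\mathcal N(0,I_n)$ vectors.
Almost surely the first $n$ form a basis of $\R^n$. Let $q_1,\ldots,q_n$
be its Gram--Schmidt orthonormalization, and set
\begin{equation}
G_{\rm in}=[v_1\ \cdots\ v_d],
\qquad
G_r=\sum_{k=1}^{n}v_{k+d}\,q_k^\top.
\label{eq:weights}
\end{equation}

\begin{proposition}[Gaussian weights from one sequence]
\label{prop:law}
The matrices in~\eqref{eq:weights} are independent and have i.i.d.\
$\mathcal N(0,1)$ entries.
\end{proposition}

Convergence in probability to a constant depends only on the law at each
width, so we may work with these weights. Put $m=(L+1)d$, assume
$n\geq m$, and write the first $m$ Gram--Schmidt steps as
\begin{equation}
V:=[v_1\ \cdots\ v_m]=\sqrt n\,[q_1\ \cdots\ q_m]\,R.
\label{eq:QR}
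\end{equation}
The $m\times m$ matrix $R$ is upper triangular with positive diagonal,
and $R^\top R=V^\top V/n$.

Let $e_1,\ldots,e_m$ be the standard basis of $\R^m$ and let
$J=[e_1\ \cdots\ e_d]$. Let $S$ be the shift by $d$ places:
$Se_i=e_{i+d}$ for $i\leq m-d$, and $Se_i=0$ otherwise. Define
\begin{align}
B(R)&=(1-\alpha)I_m+\alpha\sigma_rSR,
\label{eq:B}\\
c_t(R)&=\frac{\alpha\sigma_{\rm in}}{\sqrt d}
\sum_{k=0}^{L}B(R)^kJu_{t-1-k}.
\label{eq:c}
\end{align}
The map $R\mapsto c_t(R)\in\R^m$ is a polynomial that does not depend on
$n$.

\begin{lemma}[Exact delay-line representation]
\label{lem:delay}
For $0\leq k\leq L$ we have $A^kG_{\rm in}=VB(R)^kJ$. Consequently,
$x_t^{(L)}=Vc_t(R)$ for every $t$.
\end{lemma}

\begin{theorem}[Kernel limit {\cite[Thm.~1]{mcg2026}}]
\label{thm:kernel}
For $\psi\in C_b^1(\R)$ and fixed $L,t,s$,
\[
K_n^{(L)}(t,s)\xrightarrow{\ \Prob\ }K^{(L)}(t,s)
\qquad(n\to\infty),
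\]
where the probability is over both $W_r$ and $W_{\rm in}$. Moreover, the
difference is $O_{\Prob}(n^{-1/2})$.
\end{theorem}

\paragraph{RC interpretation and proof idea}
The vector $c_t(I)$ is the state of a leaky delay line with $L+1$ cells,
and $Q^{(L)}$ is the Gram matrix of these states. The vector $Vc_t(I)$ is
a Gaussian projection of that state and has independent coordinates. All
dependence among the actual reservoir units passes through the small
matrix $R$, which tends to $I$. The details are in
Appendix~\ref{app:fixed}.

\subsection{Complete history}
\label{sec:history}

Setting $L=\infty$ in~\eqref{eq:state}--\eqref{eq:limit} requires control
of all powers of $A$. Lemma~\ref{lem:delay} provides this as well.

\begin{proposition}[Power bound]
\label{prop:power}
If $\sigma_r<1$, there are deterministic constants $C<\infty$ and
$\kappa\in(0,1)$ such that, almost surely, for all sufficiently large
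$n$,
\[
\|A^k\|\leq C\kappa^k\qquad\text{for all }k\geq0.
\]
\end{proposition}

\begin{theorem}[Complete-history limit {\cite[App.~B]{mcg2026}}]
\label{thm:history}
Let $\sigma_r<1$ and $\psi\in C_b^1(\R)$, and fix $t,s$. The series
$Q^{(\infty)}(t,s)$ converges absolutely, and $K^{(L)}(t,s)$ tends to
$K^{(\infty)}(t,s)$ geometrically in $L$. Almost surely, the series
$x_t^{(\infty)}$ and $x_s^{(\infty)}$ converge for all sufficiently large
$n$, and
\[
K_n^{(\infty)}(t,s)\xrightarrow{\ \Prob\ }K^{(\infty)}(t,s).
\]
\end{theorem}

The empirical kernel may be given any value on the event that one of the
series diverges. Both statements are proved in
Appendix~\ref{app:history}.

\section{Discussion}
\label{sec:discussion}

\paragraph{Comparison with the moment proof}
The argument of~\cite{mcg2026} shows separately that traces converge,
that diagonal entries self-average, and that the kernel concentrates.
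Here these three steps are replaced by the single fact that
$V^\top V/n\to I_m$ for a fixed number of independent Gaussian columns.
The coefficients $\tau_{k,\ell}$ come from the binomial theorem applied
to a shift.

\paragraph{Comparison with conditioning and coupling}
We never compute the law of $G_r$ given earlier iterates. One Laplace
transform checks the law of the whole matrix. Because we orthonormalize
the independent vectors $v_k$ rather than the states, repeated or
vanishing inputs cause no rank problem. Because Lemma~\ref{lem:delay} is
an identity, no error has to be propagated through the $n$-dimensional
recurrence. A Hessenberg reduction would give a similar small matrix, but
a further argument would be needed to undo the change of basis before
applying $\psi$. In Lemma~\ref{lem:delay}, the basis $V$ already has
independent entries.

\paragraph{Scope}
The proof uses Gaussian weights and a linear recurrence. The results
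of~\cite{yang2019,reeves2025} apply to much more general iterations, and
we do not reprove them. Nor do we treat the structured recurrent
ensembles in the later appendices of~\cite{mcg2026}. The
selection-consistency corollary of~\cite{mcg2026} uses the random
reservoir only through Theorems~\ref{thm:kernel} and~\ref{thm:history},
so its derivation carries over unchanged.

\section{Conclusion}
\label{sec:conclusion}

Over a finite context, a Gaussian linear reservoir can be sampled as a
perturbed delay line followed by a Gaussian projection. The perturbation
vanishes with the width, and the deterministic kernel follows by
averaging independent terms. The same representation controls the powers
of the recurrent matrix and hence the contribution of remote inputs.

\appendices

\section{Fixed-Context Kernel}
\label{app:fixed}

\subsection{Law of the weights}

The computation is the usual exponential-martingale argument, a discrete
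form of L\'evy's characterization of Brownian motion.

\begin{proof}[Proof of Proposition~\ref{prop:law}]
Fix $T\in\R^{n\times n}$. Since the $q_k$ form an orthonormal basis,
$\|T\|_F^2=\sum_k\|Tq_k\|^2$. Hence
\[
e^{\Tr(T^\top G_r)-\|T\|_F^2/2}
=\prod_{k=1}^{n}e^{(Tq_k)^\top v_{k+d}-\|Tq_k\|^2/2}.
\]
The vector $q_k$ depends only on $v_1,\ldots,v_k$, and $d\geq1$. Thus the
$k$th factor has mean one when integrated over $v_{k+d}$, and no earlier
factor involves $v_{k+d}$. Integrating over
$v_{n+d},v_{n+d-1},\ldots,v_{d+1}$ in this order gives
\[
\E\bigl[e^{\Tr(T^\top G_r)}\bigm|G_{\rm in}\bigr]=e^{\|T\|_F^2/2}.
\]
This is the Laplace transform of a standard Gaussian matrix. So $G_r$ is
standard Gaussian and independent of $G_{\rm in}$, which is standard
Gaussian by definition.
\end{proof}

\subsection{Reduction to a delay line}

\begin{proof}[Proof of Lemma~\ref{lem:delay}]
We have $v_j=\sqrt n\sum_{i\leq j}R_{ij}q_i$ and $G_rq_i=v_{i+d}$.
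Therefore, for $j\leq Ld$,
\[
W_rv_j=\sigma_r\sum_{i\leq j}R_{ij}v_{i+d}=\sigma_rVSRe_j.
\]
Thus $AVc=VB(R)c$ whenever $c$ is supported on the first $Ld$
coordinates. Since $R$ is upper triangular, the columns of $B(R)^kJ$ are
supported on the first $(k+1)d$ coordinates. Starting from
$G_{\rm in}=VJ$, we can therefore apply this identity $L$ times, which
proves the first claim. The second follows from~\eqref{eq:state}
and~\eqref{eq:c}.
\end{proof}

\subsection{Kernel limit}

Put $C_\psi=\|\psi\|_\infty\|\psi'\|_\infty$. By Cauchy--Schwarz, for
$x,y,x',y'\in\R^n$,
\begin{multline}
\frac1n\bigl|\psi(x)^\top\psi(y)-\psi(x')^\top\psi(y')\bigr|\\
\leq\frac{C_\psi}{\sqrt n}\bigl(\|x-x'\|+\|y-y'\|\bigr).
\label{eq:lip}
\end{multline}

\begin{proof}[Proof of Theorem~\ref{thm:kernel}]
First consider the unperturbed delay line. For $0\leq i,j\leq L$ we have
$(S^iJ)^\top S^jJ=\delta_{ij}I_d$, so the binomial theorem gives
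\begin{equation}
\bigl(B(I)^kJ\bigr)^\top B(I)^\ell J=\tau_{k,\ell}I_d,
\qquad 0\leq k,\ell\leq L.
\label{eq:gram}
\end{equation}
Hence $c_a(I)^\top c_b(I)=Q^{(L)}(a,b)$ for all times $a,b$. The rows of
$V$ are independent $\mathcal N(0,I_m)$ vectors, so the rows of
$[Vc_t(I)\ \ Vc_s(I)]$ are independent copies of $(g_t,g_s)$. By
Chebyshev's inequality,
\[
\widetilde K_n:=\frac1n\psi(Vc_t(I))^\top\psi(Vc_s(I))
=K^{(L)}(t,s)+O_{\Prob}(n^{-1/2}).
\]

It remains to replace $I$ by $R$. Lemma~\ref{lem:delay},
\eqref{eq:lip}, and $\|Vc\|=\sqrt n\|Rc\|$ give
\begin{equation}
\bigl|K_n^{(L)}(t,s)-\widetilde K_n\bigr|
\leq C_\psi\|R\|\sum_{a=t,s}\|c_a(R)-c_a(I)\|.
\label{eq:error}
\end{equation}
The entries of $R^\top R-I=V^\top V/n-I$ have mean zero and variance at
most $2/n$. The Cholesky recursion computes $R$ from $R^\top R$ by
arithmetic operations and square roots, and is smooth near $I$, where
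every pivot equals one. Hence $R=I+O_{\Prob}(n^{-1/2})$. Since $c_t$ and
$c_s$ are fixed polynomials, the right side of~\eqref{eq:error} is
$O_{\Prob}(n^{-1/2})$.
\end{proof}

\begin{remark}[Almost sure convergence]
For each fixed tolerance, Hoeffding's inequality for $\widetilde K_n$ and
Chernoff's bound for the entries of $V^\top V/n$ make the failure
probabilities above exponentially small in $n$. By Borel--Cantelli, the
convergence in Theorem~\ref{thm:kernel} is almost sure, however the
reservoirs of different widths are coupled.
\end{remark}

\section{Complete History}
\label{app:history}

\subsection{Powers of the recurrent matrix}

We use one standard inequality~\cite[Thm.~II.13]{davidson2001}. If $V$ is
an $n\times m$ matrix with i.i.d.\ $\mathcal N(0,1)$ entries and
$m\leq n$, then
\begin{equation}
\Prob\bigl(\|V\|>\sqrt n+\sqrt m+y\bigr)\leq e^{-y^2/2},
\qquad y>0.
\label{eq:DS}
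\end{equation}
Bounds on the powers of a matrix with i.i.d.\ entries are due to
Geman~\cite{geman1986} and to Bai and Yin~\cite{baiyin1986}. We derive
the one we need from Lemma~\ref{lem:delay}, using the familiar device of
estimating a norm with a random test vector~\cite{dixon1983}.

\begin{proof}[Proof of Proposition~\ref{prop:power}]
Write $X=G_r/\sqrt n$. Fix $p\geq1$ and put $\varepsilon=1/(3p+3)$. We
first show that, for large $n$,
\begin{equation}
\Prob\bigl(\|X^p\|>9(p+1)\bigr)\leq e^{-\varepsilon^2n}.
\label{eq:power}
\end{equation}
This concerns only the law of $X$, so we may use~\eqref{eq:weights} with
$d=1$. Lemma~\ref{lem:delay} with $L=p$ and $\alpha=\sigma_r=1$ gives
$X^pv_1=V(SR)^pe_1$. As $\|S\|\leq1$ and $\|R\|=\|V\|/\sqrt n$,
\[
\|X^pv_1\|\leq\sqrt n\,\bigl(\|V\|/\sqrt n\bigr)^{p+1}.
\]
For large $n$ we have $\sqrt{p+1}\leq\varepsilon\sqrt n$. Also
$(1+3\varepsilon)^{p+1}<3$. Thus~\eqref{eq:DS} with
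$y=2\varepsilon\sqrt n$ yields
\[
\Prob\bigl(\|X^pv_1\|>3\sqrt n\bigr)\leq e^{-2\varepsilon^2n}.
\]
On the other hand, let $w$ be a unit right singular vector of $X^p$ for
its largest singular value. Then
$\|X^pv_1\|\geq\|X^p\|\,|w^\top v_1|$. By Proposition~\ref{prop:law},
$w^\top v_1$ is standard normal given $X$. It therefore exceeds
$\varepsilon\sqrt n$ with conditional probability at least
$(2\pi)^{-1/2}e^{-(\varepsilon\sqrt n+1)^2/2}$, which is at least
$e^{-\varepsilon^2n}$ for large $n$. Consequently,
\[
\Prob\bigl(\|X^p\|>3/\varepsilon\bigr)\,e^{-\varepsilon^2n}
\leq e^{-2\varepsilon^2n},
\]
which is~\eqref{eq:power}.

Now choose $\beta>1$ with $\beta\sigma_r<1$, and then $p\geq1$ with
$9(p+1)\leq\beta^p$. By~\eqref{eq:power} and Borel--Cantelli, almost
surely for all large $n$ we have $\|X^i\|\leq9(i+1)$ for
$0\leq i\leq p$. Writing $j=hp+i$ with $0\leq i<p$ gives
$\|X^j\|\leq9p\,\beta^j$ for every $j\geq0$. The binomial theorem then
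gives
\[
\|A^k\|\leq9p\,(1-\alpha+\alpha\sigma_r\beta)^k,
\]
and $\kappa=1-\alpha+\alpha\sigma_r\beta$ lies below one. Increasing
$\kappa$ if necessary makes it positive.
\end{proof}

\subsection{Passage to infinite context}

\begin{proof}[Proof of Theorem~\ref{thm:history}]
Below, $C_1,C_2,C_3$ are constants independent of $n$ and $L$. Regard $S$
as the shift by $d$ places on $\ell^2(\mathbb N)$, and $J$ as the
inclusion of the first $d$ coordinates. Then
$B=(1-\alpha)I+\alpha\sigma_rS$ has norm at most
$\rho=1-\alpha+\alpha\sigma_r<1$. Identity~\eqref{eq:gram} now holds for
all $k,\ell$, so $|\tau_{k,\ell}|\leq\rho^{k+\ell}$ and $Q^{(\infty)}$
converges absolutely.

For $L\leq\infty$, define $c_a^{(L)}\in\ell^2$ by~\eqref{eq:c} with $B$
in place of $B(R)$. These vectors have Gram matrix $Q^{(L)}$, and
$\|c_a^{(\infty)}-c_a^{(L)}\|\leq C_1\rho^{L+1}$ because the inputs are
bounded. With independent standard normal variables $\gamma_i$, the sums
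$g_a^{(L)}=\sum_i\gamma_ic_{a,i}^{(L)}$ realize all the Gaussian pairs
in~\eqref{eq:limit} on one probability space. Since
$\E|g_a^{(\infty)}-g_a^{(L)}|\leq\|c_a^{(\infty)}-c_a^{(L)}\|$,
inequality~\eqref{eq:lip} in dimension one gives
\begin{equation}
\bigl|K^{(\infty)}(t,s)-K^{(L)}(t,s)\bigr|\leq2C_\psi C_1\rho^{L+1}.
\label{eq:dettail}
\end{equation}

Proposition~\ref{prop:power} gives the asserted convergence of the state
series. By the law of large numbers,
$\|W_{\rm in}\|_F^2/n\to\sigma_{\rm in}^2$ in probability. Hence, on an
event whose probability tends to one,
\[
\|x_a^{(\infty)}-x_a^{(L)}\|\leq C_2\sqrt n\,\kappa^{L+1}
\qquad\text{for all $L$ and $a$}.
\]
On that event, \eqref{eq:lip} and~\eqref{eq:dettail} give
\begin{multline*}
\bigl|K_n^{(\infty)}(t,s)-K^{(\infty)}(t,s)\bigr|\\
\leq\bigl|K_n^{(L)}(t,s)-K^{(L)}(t,s)\bigr|
+C_3\bigl(\kappa^{L+1}+\rho^{L+1}\bigr).
\end{multline*}
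Choose $L$ so that the last term is as small as desired, and apply
Theorem~\ref{thm:kernel} to the first.
\end{proof}

\end{document}
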